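# SHARP SMOOTHNESS CONDITIONS FOR DIFFERENCE CONVEX AND CODIFFERENTIABLE MAPPINGS

Claude

*Autonomous unpublished manuscript*

Let $n\ge2$, $s\ge 2$ and $1\le p<\infty$. All $C^s$ mappings from $\mathbb R^n$ to an infinite dimensional $L_p$ space are differences of convex mappings if and only if $s>2+(n-1)/p$, or $s=2+(n-1)/p$ is an integer and $p\le2$. The class $C^{n+1}$ suffices for every Banach lattice. For arbitrary Banach lattices we also determine two further thresholds: the smoothness $s>2$ of an inner directional derivative on $\mathbb R^{n+1}$ which makes order boundedness unnecessary in the chain rule for codifferentiable mappings, and the smoothness $s>1$ which guarantees tight convex approximations of a constraint on $\mathbb R^n$. On an infinite dimensional domain, a quadratic constraint with values in $L_p$ may have no such approximation.

**Keywords:** difference convex mappings, codifferentiable mappings, Banach lattices, optimality conditions.

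**AMS subject classification:** Primary 49J52; secondary 26B25, 46B42, 46E35, 90C48.

## 1 Introduction

A real function of class $C^2$ on $\mathbb R^n$ is a difference of convex functions [3], so difference convexity is usually regarded as a harmless assumption on smooth data. The local proof adds a large multiple of $|x|^2$. It extends to vector valued mappings when the ordering cone has an interior point (see [1] for matrices), but not to spaces such as $L_p$.

Our question comes from the work of Zaffaroni [14]. There a mapping $f$ from a Banach space $X$ to a Banach lattice $Z$ is called *codifferentiable* at $x$ if
$$f(x+v)-f(x)=F_1(v,1)-F_2(v,1)+o(v),$$
where $F_1,F_2:X\times\mathbb R\to Z$ are continuous and sublinear and $o(tv)/t\to0$ as $t\to0^+$. It is *Hadamard codifferentiable* if moreover $o(tw)/t\to 0$ as $t\to0^+$ and $w\to v$.

Two results of [14] carry assumptions tied to the order. The chain rule [14, Theorem 2.4] requires the outer codifferential to be order bounded in the space of regular operators. The multiplier rule for cones with empty interior [14, Theorem 3.6] concerns convex constraints, and reaches difference convex ones through convex majorants touching the constraint at the optimal point. We ask how much smoothness can replace these assumptions.

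The closest earlier work is that of Veselý and Zajíček [13], who compare differences of convex operators with the delta-convex mappings of [12]. Their theorem on mappings of one real variable implies that $C^2$ suffices on an interval for a large class of lattices, including all $L_p$. Real quadratic forms which are not delta-convex are studied in [5]; they do not occur on Hilbert space. Two scalar embeddings relevant to us follow from known representations by ridge functions: the functions in $W^{n+1,1}(\mathbb R^n)$ for odd $n$ [9], and those in $H^{(n+3)/2}(\mathbb R^n)$ [8], are locally difference convex. We borrow the use of ridge functions from these papers for one endpoint case.

In Section 2 we show that for $n\ge 2$ the critical order of smoothness is
$$\sigma=2+\frac{n-1}{p},$$
where $p$ is the convexity index of $Z$, defined below. Theorem 2.5 decides whether all $C^s$ mappings $\mathbb R^n\to Z$, $s\ge2$, are difference convex. It leaves out only the case where $s=\sigma$ is an integer, $1<p\le2$ and $Z$ is not $p$-convex; in particular it is complete for $L_p$. Theorem 2.6 gives a necessary and sufficient condition, for every $Z$ and $s>2$, for a chain rule without order boundedness. Corollary 2.7 identifies the spaces $W^{k,p}(\mathbb R^n)$, $k\geq2$, $p<\infty$, which consist of difference convex functions. In Section 3 we find the limit of the method of convex majorants: for $s>1$ it applies to all $C^s$ constraints on $\mathbb R^n$ exactly when $s>n/p$ or $s\ge n$.

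We now fix the notation. Throughout, $n\ge2$ and $Z\neq\{0\}$ is a real Banach lattice with positive cone $S$. The cone of positive functionals is $S^+$. Order completeness is assumed only where stated. A mapping is *DC* if it is a difference of two continuous convex mappings. We put $\delta_hf(x)=f(x+h)-2f(x)+f(x-h)$, so that for $C^2$ mappings
$$\delta_hf(x)=\int_{-1}^1(1-|t|)\,\partial_h^2f(x+th)\,dt.\tag{1.1}$$
A mapping is of class $C^s$ if it has continuous derivatives up to order $\lfloor s\rfloor$ and, for noninteger $s$, those of top order are locally Hölder of exponent $s-\lfloor s\rfloor$. The usual norm on compactly supported $C^s$ mappings is $\|\cdot\|_s$. The sign $\lesssim$ hides constants independent of the scales and indices under consideration.

We use Krivine's calculus [7, Theorem 1.d.1]: continuous positively homogeneous functions of finitely many real variables can be evaluated on elements of $Z$, and inequalities between them are preserved. The lattice is *$q$-convex* if
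$$\Big\|\Big(\sum|z_i|^q\Big)^{1/q}\Big\|\le M\Big(\sum\|z_i\|^q\Big)^{1/q}$$
for some $M$ and all finite families, with suprema in place of sums when $q=\infty$. Its *convexity index* $p\in[1,\infty]$ is the supremum of such $q$. It is $q$-convex for $q=1$ and for all $1\le q<p$. An infinite dimensional $L_p$ space is $p$-convex and has index $p$.

If $p<\infty$, Krivine's theorem ([6]; see [10] and [7, Theorem 1.f.7] for this index) gives, for every finite set $\Gamma$, pairwise disjoint vectors $z_\gamma\in S$ such that
$$\tfrac12\|a\|_{\ell_p}\le\Big\|\sum_{\gamma\in\Gamma}a_\gamma z_\gamma\Big\|\le\|a\|_{\ell_p}\qquad(a\in\mathbb R^\Gamma).\tag{1.2}$$

## 2 Difference Convex Mappings

Let $Y$ be a Banach space and let $N:Y\to Z$ be continuous, sublinear and even. Then $N\ge0$, $\|N(y)\|\lesssim\|y\|$, and $N$ satisfies Jensen's inequality. The following notion adapts the control functions of [12].

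**Definition 2.1** *A continuous mapping $c:X\to Z$* controls *a continuous mapping $f:X\to Y$, with respect to $N$, if*
$$N(\delta_hf(x))\le\delta_hc(x)\qquad\text{for all }x,h\in X.$$

By the Hahn–Banach theorem, this means that $\lambda c+y'f$ is convex whenever $\lambda\in S^+$, $y'\in Y'$ and $y'\le\lambda N$. Hence the property can be checked locally, and $c$ is convex.

If $Q:Y\to Z$ is continuous and sublinear and $Q\le N$, then
$$\delta_h(Qf)\ge-Q(-\delta_hf)\ge-\delta_hc.\tag{2.1}$$
Thus $Qf=(Qf+c)-c$ is DC. We can always take $N(y)=Q(y)\vee Q(-y)$, which is $|y|$ when $Q$ is the identity of $Z$.

**Lemma 2.2** *Let $f:\mathbb R^n\to Y$ be of class $C^s$, and assume one of the following:*

(a) *$s>\sigma$;*

(b) *$s\ge n+1$;*

(c) *$Y=Z$, $N=|\cdot|$, $1<p\le2$, $Z$ is $p$-convex and $s=\sigma$ is an integer;*

(d) *$s=2$ and $Z$ is $\infty$-convex.*

*Then $f$ has a control. If $f$ has compact support, it has a control $P(\cdot,1)$ with $P:\mathbb R^{n+1}\to Z$ continuous, sublinear and even.*

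**Proof.** Suppose first that $f$ has compact support.

(a) Take $\varphi\in C_c^\infty(\mathbb R^n)$ whose integer translates have sum $1$. Let $T_a$ be the Taylor polynomial of $f$ at $a$ of degree $\lfloor s\rfloor$. For $r=2^{-j}$ put $f_j(x)=\sum_{\nu\in\mathbb Z^n}\varphi(x/r-\nu)T_{r\nu}(x)$. Then $f_j\to f$ uniformly and
$$(f_j-f_{j-1})(x)=\sum_{\nu,\mu}\varphi\Big(\frac xr-\nu\Big)\varphi\Big(\frac x{2r}-\mu\Big)(T_{r\nu}-T_{2r\mu})(x).$$
In a nonzero term $|r\nu-2r\mu|\lesssim r$. By Taylor's formula the last factor is then a polynomial in $x/r-\nu$ with coefficients of norm $\lesssim r^s\|f\|_s$. Expanding these polynomials, and those in $f_0$, we obtain
$$f=\sum_{j\ge0}\sum_{i\in\mathcal I_j}\varphi_iy_i,\qquad \#\mathcal I_j\lesssim r^{-n},\qquad\|y_i\|\lesssim r^s\|f\|_s.\tag{2.2}$$
For $i\in\mathcal I_j$, the real function $\varphi_i$ is smooth and supported within distance $\lesssim r$ of a point $x_i$ with $|x_i|\lesssim1$. Moreover $|\varphi_i|\lesssim1$, $|D^2\varphi_i|\lesssim r^{-2}$, and at each level the supports have bounded overlap. This decomposition is valid for every $s>0$.

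Fix a finite $q$ such that $Z$ is $q$-convex and $s>2+(n-1)/q$. At level $j$ put
$$z_i=N(y_i),\qquad w=\Big(r\sum_{i\in\mathcal I_j}z_i^q\Big)^{1/q}.$$
Then
$$\|w\|\lesssim r^{s-(n-1)/q},\qquad r\sum_{i\in\mathcal I_j}(z_i-w)^+\le w.\tag{2.3}$$
The first estimate is $q$-convexity. The second follows for real numbers from $(z-w)^+\le z^q/w^{q-1}$, and hence holds in $Z$.

The Hessian of $b_{r,a}(x)=(r^2+|x-a|^2)^{1/2}$ is at least $r^2b_{r,a}^{-3}$ times the identity. Together with (1.1), this gives
$$|\delta_h\varphi_i|\lesssim r^{-1}\delta_hb_{r,x_i},\qquad\sum_{i\in\mathcal I_j}|\delta_h\varphi_i|\lesssim r^{-2}\delta_hb_{1,0}.$$
Since $z_i\le w+(z_i-w)^+$, the $j$-th level of (2.2) is controlled by a fixed multiple of
$$r^{-2}\Big(b_{1,0}\,w+r\sum_{i\in\mathcal I_j}b_{r,x_i}\,(z_i-w)^+\Big).$$
Now $b_{r,a}(x)$ is the value at $\tau=1$ of the norm $(r^2\tau^2+|x-\tau a|^2)^{1/2}$. So this control is the restriction of an even sublinear operator $P_j$. By (2.3), $\|P_j(\xi)\|\lesssim r^{s-2-(n-1)/q}|\xi|$. The series $P=\sum P_j$ converges and gives the required control.

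(b) For unit vectors $e$ and $h$, repeated integration by parts gives
$$\partial_h^2f(x)=\frac{(-1)^{n-1}}{(n-2)!}\int_0^\infty t^{n-2}\,\partial_e^{n-1}\partial_h^2f(x+te)\,dt.$$
Multiply by $1-\langle e,h\rangle^2$ and integrate over the unit sphere $\Sigma$. The integral of this weight is a positive constant. Put $W=\sum_{|\alpha|=n+1}N(\partial^\alpha f)$. In polar coordinates $y=x+te$ we obtain
$$N(\partial_h^2f(x))\lesssim\int_{\mathbb R^n}\frac{1-\langle e,h\rangle^2}{|x-y|}\,W(y)\,dy.$$
The kernel is exactly the second derivative of $x\mapsto|x-y|$ in the direction $h$. We apply (1.1) to $f$, and to $|\cdot-y|$ for $y$ off the line $x+\mathbb Rh$. By Fubini's theorem we can take for $P$ a multiple of
$$(x,\tau)\mapsto\int|x-\tau y|\,W(y)\,dy.$$

(c) Let $\mathcal R\varphi(u,t)$ be the integral of $\varphi$ over the hyperplane $\langle u,x\rangle=t$, where $u\in\Sigma$. Let $|D|$ and $|D_t|$ be the Fourier multipliers $|\xi|$ on $\mathbb R^n$ and on $\mathbb R$. We use Strichartz's inequality [11]:
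$$\big\||D_t|^{(n-1)(1-1/p)}\mathcal R\varphi\big\|_{L_p(\Sigma\times\mathbb R)}\lesssim\|\varphi\|_{L_p},\qquad 1<p\le2,\quad\varphi\in L_1\cap L_2.\tag{2.4}$$
It follows by analytic interpolation [2] from the bounds $\mathcal R|D|^{i\gamma}:H^1\to L_1$ and $\mathcal R|D|^{(n-1)/2+i\gamma}:L_2\to L_2$, where $\gamma\in\mathbb R$ and $H^1$ is the Hardy space.

Suppose that the support of $f$ lies in the open ball $B_\rho$ of radius $\rho$. For $\varphi\in C_c^\infty(B_\rho)$, the Radon inversion formula reads
$$\varphi(x)=\int_\Sigma\widetilde\varphi(u,\langle u,x\rangle)\,du,\qquad\widetilde\varphi=\kappa_n|D_t|^{n-1}\mathcal R\varphi.$$
We have $s+(n-1)(1-1/p)=n+1$ and $\mathcal R|D|^s=|D_t|^s\mathcal R$. Apply (2.4) to $|D|^s\varphi$, and use the $L_p$ boundedness of the Riesz transforms and Hölder's inequality. This yields
$$\int_\Sigma\int_{-\rho}^{\rho}|\partial_t^2\widetilde\varphi|\,dt\,du\lesssim\sum_{|\alpha|=s}\Big(\int_{B_\rho}|\partial^\alpha\varphi|^p\Big)^{1/p}.\tag{2.5}$$

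Consider first a finite sum $f=\sum\varphi_iz_i$ with $\varphi_i\in C_c^\infty(B_\rho)$. Put
$$W=\Big|\sum_i(\partial_t^2\widetilde\varphi_i)z_i\Big|,\qquad P(x,\tau)=\frac12\int_\Sigma\int_{-\rho}^{\rho}|\langle u,x\rangle-t\tau|\,W(u,t)\,dt\,du.$$
A smooth function $\phi$ on $[-\rho,\rho]$ differs from $\frac12\int_{-\rho}^\rho|\cdot-t|\phi''(t)\,dt$ by an affine function. Hence $P(\cdot,1)$ controls $f$ in $B_\rho$. Off the support of $f$ its convexity is enough, so it controls $f$ everywhere.

Write (2.5) for $\varphi=\sum a_i\varphi_i$. Both sides are continuous positively homogeneous functions of $(a_i)$, and their Riemann sums converge uniformly on bounded sets. We may therefore substitute $z_i$ for $a_i$. By $p$-convexity, $\|\iint W\|\lesssim\|f\|_s$, and so $\|P(\xi)\|\lesssim\|f\|_s|\xi|$.

A general $f$ is a $C^s$ limit of such finite sums, by mollification and Riemann sums. It is thus a series of them with summable norms, and we add their controls.

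(d) A compact subset of an $\infty$-convex lattice is order bounded. Indeed, successive finite nets express each of its points as $\sum d_m$, where $d_m$ belongs to a finite set $D_m$ of vectors of norm $\lesssim2^{-m}$. Then $\sum_m\bigvee_{d\in D_m}|d|$ is a bound. Consequently $N(\partial_h^2f(x))\le w$ for some $w$, all $x$ and all unit $h$. A multiple of $b_{1,0}w$ is a control.

It remains to remove the assumption on the support; we follow the idea of [3]. Write $f=\sum_{m\ge0}f^m$, where $f^m$ has compact support and vanishes for $|x|<m$. Let $c_m\ge0$ be the controls just constructed. A convex mapping is bounded above on a cube by the supremum of its values at the vertices, so we can choose $e_m\ge c_m(x)$ for $|x|\le m$. For $m\ge2$ replace $c_m$ by
$$\big(c_m(x)+(|x|^2-(m-1)^2)e_m\big)^+.$$
This mapping is convex, vanishes for $|x|\le m-2$, and equals the expression in parentheses for $|x|\ge m-1$. It therefore still controls $f^m$. The sum of these controls is locally finite and controls $f$. $\square$

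For the lower bounds we measure variation along many parallel lines at once. Let $I$ be a closed cube with sides parallel to the axes, and let $g:I\to Z$. To a progression $x_0,x_0+h,\dots,x_0+Lh$ in $I$, with $h\ne0$ parallel to the first axis, attach the vector
$$|h|^{-1}\sum_{l=1}^{L-1}|\delta_hg(x_0+lh)|.$$
Let $V(g,I)$ be the least upper bound of the norms of finite suprema of these vectors. It is lower semicontinuous under pointwise convergence of $g$.

**Lemma 2.3** *Let $I$ have side $\ell$. If $|\delta_hg|\le\delta_hc$ and $|c|\le e$ on the concentric cube $2I$, then $V(g,I)\le8\|e\|/\ell$. In particular, if $g$ is DC near the origin, then $V(g,I)<\infty$ for all small cubes centred there.*

**Proof.** By convexity along lines, the difference quotients of $c$ in $I$ along the first axis lie between $-4e/\ell$ and $4e/\ell$. The sum of second differences of $c$ telescopes, so every attached vector is at most $8e/\ell$.

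If $g=g_1-g_2$ with $g_i$ convex, take $c=g_1+g_2$. It is order bounded above on a cube centred at the origin, and order bounded below because $c(x)\ge2c(0)-c(-x)$. $\square$

**Lemma 2.4** *Let $p<\infty$, $2\le s\le\sigma$ and $s<n+1$. There exist a Banach space $Y$, a continuous sublinear operator $Q:Y\to Z$ and a compactly supported $C^s$ mapping $f:\mathbb R^n\to Y$ such that $V(Qf,I)=\infty$ for every cube $I$ centred at the origin. Unless $s=\sigma$ is an integer and $p\le2$, one can take $Y=Z$ and $Q$ equal to the identity.*

**Proof.** Put $d=n-1$ and write $x=(t,y)\in\mathbb R\times\mathbb R^d$. Choose a smooth $\varphi$ supported in the unit ball of $\mathbb R^d$ with $\varphi(0)=1$, and $\chi\in C_c^\infty(-1,7)$ equal to $1$ on $[0,2\pi]$. Set
$$u_j(t,y)=4^{-j}\chi(t)\varphi(2^jy)\cos(2^jt).$$
For $J\ge1$ let $\Gamma=2^{-J}\mathbb Z^d\cap[0,1)^d$ and $Y_J=\ell_p(\Gamma;\ell_1^J)$, and take vectors $z_\gamma$ as in (1.2). Define
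$$f_J(t,y)=2^{-Jd/p}\big(u_j(t,y-\gamma)\big)_{\gamma\in\Gamma,\ 1\le j\le J},$$
$$A_Ja=\sum_\gamma\Big(\sum_ja_{\gamma j}\Big)z_\gamma,\qquad Q_Ja=\sum_\gamma\Big(\sum_j|a_{\gamma j}|\Big)z_\gamma.$$
The operator $A_J$ is linear, $Q_J$ is sublinear, and both have norm at most $1$. The support of $f_J$ lies in the interior of $I_0=[-8,8]^n$.

A ball of radius $2^{-j}$ contains $\lesssim2^{(J-j)d}$ points of $\Gamma$. Hence the $j$-th layer of $f_J$ has derivatives of order $k$ of norm $\lesssim2^{j(k-\sigma)}$. Summing over $j$, we get
$$\|f_J\|_s\lesssim1\qquad\text{if }s<\sigma\text{ or }s=\sigma\notin\mathbb N.\tag{2.6}$$
In the second case we use, with $k=\lfloor\sigma\rfloor$, the estimate
$$\sum_j2^{j(k-\sigma)}\min(1,2^j|x-x'|)\lesssim|x-x'|^{\sigma-k}.$$

If $\sigma$ is an integer and $|\alpha|=\sigma$, then
$$\sum_{j\le J}|\partial^\alpha u_j(t,y)|\lesssim\max(|y|,2^{-J})^{-d/p}\,\mathbf 1_{|y|\le1}.\tag{2.7}$$
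Raise this to the power $p$ and average over the translates by $\Gamma$. Each of the dyadic shells contributes $\lesssim1$, and there are $\lesssim J$ of them. Therefore
$$\|f_J\|_\sigma\lesssim J^{1/p}.\tag{2.8}$$

On the segment $y=\gamma$, $0\le t\le2\pi$, the coefficient of $z_\gamma$ in $A_Jf_J$ or $Q_Jf_J$ is $2^{-Jd/p}w(t)$, where respectively
$$w(t)=\sum_{j\le J}4^{-j}\cos2^jt\qquad\text{or}\qquad w(t)=\sum_{j\le J}4^{-j}|\cos2^jt|.$$
In the first case $\int_0^{2\pi}|w''|\gtrsim\sqrt J$, because the $L_1$ and $L_2$ norms of lacunary sums are equivalent [15, Ch. V, §8]. In the second case $w''=-\sum_j|\cos 2^jt|$ off a finite set, and $\int_0^{2\pi}|w''|=4J$.

For a sufficiently fine progression on this segment, the attached vector dominates $\frac12\,2^{-Jd/p}\big(\int|w''|\big)z_\gamma$, since the vectors $z_\gamma$ are disjoint. Taking the supremum over $\gamma$ and using (1.2), we find
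$$V(A_Jf_J,I_0)\gtrsim\sqrt J,\qquad V(Q_Jf_J,I_0)\gtrsim J.\tag{2.9}$$
Thus $V(A_Jf_J,I_0)/\|f_J\|_s\to\infty$ unless $s=\sigma$ is an integer and $p\le2$. In that remaining case $p>1$, because $s<n+1$, and $V(Q_Jf_J,I_0)/\|f_J\|_s\to\infty$.

Choose disjoint cubes $a_m+\rho_mI_0$, with $\rho_m\le1$, shrinking to the origin. In the $\ell_1$-sum $Y$ of the spaces $Y_{J_m}$ define
$$f(x)=\sum_m\frac{2^{-m}\rho_m^s}{\|f_{J_m}\|_s}\,f_{J_m}\Big(\frac{x-a_m}{\rho_m}\Big).\tag{2.10}$$
The series converges in $C^s$. Let $A$ and $Q$ be the sums of the corresponding operators. Rescaling by $\rho_m$ divides $V$ by $\rho_m$. So if $J_m$ grows fast enough, the variation of $Af$, or of $Qf$ in the remaining case, on the $m$-th cube tends to infinity. In the linear case $Af$ is itself a $C^s$ mapping into $Z$. $\square$

**Theorem 2.5** *Let $s\ge2$, let $p$ be the convexity index of $Z$, and let $\sigma=2+(n-1)/p$.*

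(i) *Every $C^s$ mapping $\mathbb R^n\to Z$ is DC if $s>\sigma$ or $s\ge n+1$. The same holds if $s=\sigma$ is an integer, $Z$ is $p$-convex, and $p\le2$ or $p=\infty$.*

(ii) *Some $C^s$ mapping $\mathbb R^n\to Z$ is DC on no neighbourhood of the origin in each of the following cases: $s<\sigma$; $s=\sigma$ is not an integer; $s=\sigma$ and $2<p<\infty$; $s=2$ and $Z$ is not $\infty$-convex.*

*In particular, if $Z$ is an infinite dimensional $L_p$ space with $p<\infty$, then all $C^s$ mappings $\mathbb R^n\to Z$ are DC if and only if $s>\sigma$, or $s=\sigma$ is an integer and $p\le2$.*

**Proof.** Part (i) follows from Lemma 2.2 and (2.1). The first three cases of (ii) follow from Lemmas 2.3 and 2.4.

In the last case, for any $M$ there are finitely many $z_i$ in the unit ball with $\|\bigvee|z_i|\|\ge M$. Take distinct points $y_i\in[0,1)^{n-1}$, and $j$ so large that the functions $u_j(t,y-y_i)$ have disjoint supports. Then $g=\sum_iu_j(t,y-y_i)z_i$ satisfies $\|g\|_2\lesssim1$ and $V(g,I_0)\gtrsim M$. Assemble these mappings as in (2.10) and apply Lemma 2.3. $\square$

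For example, $\sigma=3$ both for $\mathbb R^3\to L_2$ and for $\mathbb R^4\to L_3$. Every $C^3$ mapping is DC in the first case, but not in the second. The spaces $L_1$ show that the universal order $n+1$ cannot be lowered.

We turn to composition. In the next theorem the intermediate space needs no order, and no bound is imposed on the outer codifferential.

**Theorem 2.6** *For every Banach lattice $Z$ and every $s>2$ the following are equivalent:*

(i) *$s>\sigma$ or $s\ge n+1$.*

(ii) *For every Banach space $Y$, every continuous sublinear $Q:Y\to Z$ and every $C^s$ mapping $f:\mathbb R^n\to Y$, the mapping $Qf$ is DC.*

(iii) *Whenever $Y$ is a Banach space, $f:\mathbb R^{n+1}\to Y$ is directionally differentiable at $x$ with $f'(x,\cdot)$ of class $C^s$ off the origin, and $g:Y\to Z$ is Hadamard codifferentiable at $f(x)$, the mapping $g\circ f$ is codifferentiable at $x$.*

**Proof.** If (i) holds, then (ii) follows from Lemma 2.2 and (2.1). If (i) fails, then $p<\infty$ and Lemmas 2.3 and 2.4 contradict (ii).

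Assume (i), and let $f,g$ be as in (iii). Put $F=f'(x,\cdot)$. Let $G_1,G_2$ be the sublinear operators in the expansion of $g$, and set
$$N(y)=\bigvee_{i=1,2}\big(G_i(y,0)\vee G_i(-y,0)\big).$$
We claim that $F$ has a sublinear control $P$.

By a partition of unity on the sphere and a rotation, it is enough to treat
$$F(v,\tau)=\tau f_0(v/\tau)\quad(\tau>0),\qquad F(v,\tau)=0\quad(\tau\le0),\tag{2.11}$$
where $f_0$ is a compactly supported $C^s$ mapping on $\mathbb R^n$. Take the operator $P$ given by Lemma 2.2 for $f_0$. If $\lambda\in S^+$ and $y'\le\lambda N$, then $\lambda P+y'F$ is convex on $\{\tau>0\}$, as the homogeneous extension of a convex function. Near every other nonzero point it equals $\lambda P$. It is thus convex on segments missing the origin, and on all segments by continuity. This proves the claim.

The computation in (2.1) now shows that
$$H_i(\xi,r)=G_i(F(\xi),r)+P(\xi),\qquad i=1,2,$$
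are continuous and sublinear. Since $g$ is Hadamard codifferentiable and the $G_i$ are Lipschitz,
$$g(f(x+t\xi))-g(f(x))=H_1(t\xi,1)-H_2(t\xi,1)+o(t).$$
This is (iii).

Finally suppose that (i) fails. Take $Y$, $Q$ and a mapping $f_0$ from Lemma 2.4, and define $F$ by (2.11). The mapping $F$ is its own directional derivative at $0$, and $Q$ is Hadamard codifferentiable at $0$. If $QF$ were codifferentiable at $0$, there would be convex mappings $\Phi_1,\Phi_2$, vanishing at $0$, such that
$$Qf_0(v)=\lim_{t\to0^+}g_t(v),\qquad g_t(v)=t^{-1}(\Phi_1-\Phi_2)(tv,t).$$
Put $\Phi=\Phi_1+\Phi_2$. For $t\le1$ the control $t^{-1}\Phi(tv,t)$ of $g_t$ lies between $-\Phi(-v,-1)$ and $\Phi(v,1)$. It is therefore order bounded on any fixed cube, uniformly in $t$. Lemma 2.3 and lower semicontinuity give $V(Qf_0,I)<\infty$, a contradiction. $\square$

Theorems 2.5 and 2.6 differ at the endpoint. Every $C^3$ mapping $\mathbb R^3\to L_2$ is DC, but the composition of a $C^3$ mapping on $\mathbb R^3$ with a continuous sublinear operator into $L_2$ need not be.

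Theorem 2.5 also has a purely scalar consequence.

**Corollary 2.7** *Let $1\le p<\infty$ and let $k\ge2$ be an integer. Every element of $W^{k,p}(\mathbb R^n)$ has a DC representative if and only if $k>2+(n-1)/p$, or equality holds and $p\le2$.*

**Proof.** Assume the condition. Then $k>n/p$, so $u\in W^{k,p}$ can be taken continuous. The mapping $x\mapsto u(x+\cdot)$ into $L_p(\mathbb R^n)$ is of class $C^k$, and hence equals $f_1-f_2$ with $f_i$ convex.

For almost every $\omega$, the functions $x\mapsto f_i(x)(\omega)$ on $\mathbb Q^n$ satisfy all convexity inequalities with rational weights, and their difference is $u(x+\omega)$. They are bounded on rational cubes, hence locally Lipschitz, and extend to convex functions on $\mathbb R^n$. So a translate of $u$ is DC.

If the condition fails, consider $u=\sum_{j\le J}u_j$. Its $W^{k,p}$ norm is $\lesssim1$ if $k<2+(n-1)/p$. In the case of equality it is $\lesssim J^{1/p}$ by (2.7), and then $p>2$. On the other hand $V(u,I_0)\gtrsim\sqrt J$. Form the series (2.10) with the Sobolev norm in place of $\|\cdot\|_s$, and apply Lemma 2.3. $\square$

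## 3 Optimality Conditions

As in [14], consider the problem of minimizing a vector objective $f$ on a Banach space $X$ subject to $g(x)\in-S$, where $f$ and $g$ take values in order complete Banach lattices. Let $a$ be a properly minimal solution at which $f$ is hypodifferentiable, that is, codifferentiable with $F_2=0$. If $g$ is continuous and convex, [14, Theorem 3.6] provides a strictly positive functional $\theta$ and $\xi\in\partial(\theta f)(a)$ such that
$$-(\xi,\xi(a))\in\operatorname{cl}\bigcup_{\lambda\in S^+}\operatorname{epi}(\lambda g)^*.\tag{3.1}$$
Here the star denotes the convex conjugate and the closure is weak*. No interior point of $S$ is needed. The passage to nonconvex constraints uses the following notion from [4, 14].

**Definition 3.1** *A* tight convex approximation *of $g$ at $a$ is a continuous convex mapping $\psi:X\to Z$ with $\psi\ge g$ and $\psi(a)=g(a)$. We call it* exact *if both mappings are Fréchet differentiable at $a$ and $\psi'(a)=g'(a)$.*

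The set $\{\psi\le0\}$ contains $a$ and consists of feasible points. Hence $a$ remains properly minimal on it, and (3.1) holds with $\psi$ in place of $g$.

In [14], $\psi$ is obtained from a DC decomposition of $g$. Theorem 2.5 describes the smooth constraints covered in that way. The next theorem extends the rule to less smooth constraints and shows where the method ends. Its proof rests on a lattice form of the Sobolev embedding theorem.

**Theorem 3.2** *Let $s>1$, and let $Z$ be a Banach lattice of convexity index $p$. If $s>n/p$ or $s\ge n$, every $C^s$ mapping $g:\mathbb R^n\to Z$ has an exact tight convex approximation at every point. Otherwise some $C^s$ mapping $\mathbb R^n\to Z$ has no convex majorant on any neighbourhood of the origin.*

**Proof.** Assume $s>n/p$ or $s\ge n$. Every $C^s$ mapping $u$ supported in a fixed ball satisfies $|u|\le e$ for some $e$ with $\|e\|\lesssim\|u\|_s$. If $s\ge n$, take $e=\int|\partial_1\cdots\partial_nu|$. Otherwise choose a finite $q>n/s$ such that $Z$ is $q$-convex. The $j$-th level of (2.2) is then dominated by a multiple of $(\sum_{\mathcal I_j}|y_i|^q)^{1/q}$. This vector has norm $\lesssim2^{-j(s-n/q)}\|u\|_s$, and we sum over $j$.

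Put $R(v)=g(a+v)-g(a)-g'(a)v$ and $\beta=\min(s,2)>1$. For $\rho\le1$, the $C^s$ norm of $R(\rho\,\cdot)$ on the ball of radius $2$ is $\lesssim\rho^\beta$. After multiplication by a cutoff, the preceding estimate gives vectors $e_m\in S$, $m\in\mathbb Z$, such that
$$|R(v)|\le e_m\quad(|v|\le2^m),\qquad\|e_m\|\lesssim2^{m\beta}\quad(m\le0).$$
Define
$$\psi(a+v)=g(a)+g'(a)v+\sum_{m\in\mathbb Z}\big(2^{2-m}|v|-1\big)^+e_m.$$
The series converges locally uniformly, is convex, and is $O(|v|^\beta)$ near $0$. For $2^{m-1}\le|v|\le2^m$ its $m$-th term dominates $R(v)$. Thus $\psi$ is an exact tight convex approximation.

Now let $s\le n/p$ and $s<n$, so that $p<\infty$. Take a smooth $\varphi\ge0$ supported in the unit ball of $\mathbb R^n$, with $\varphi(0)=1$. For $\Gamma=2^{-J}\mathbb Z^n\cap[0,1)^n$ and $z_\gamma$ as in (1.2), put
$$g_J(x)=2^{-Jn/p}\sum_{\gamma\in\Gamma}\sum_{j=1}^J\varphi(2^j(x-\gamma))z_\gamma\ge0.$$
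The $j$-th layer has derivatives of order $k$ of norm $\lesssim2^{j(k-n/p)}$. The arguments for (2.6) and (2.8) give $\|g_J\|_s\lesssim1$, except when $s=n/p$ is an integer. In that case $p>1$ and $\|g_J\|_s\lesssim J^{1/p}$. On the other hand, $\|\bigvee_\gamma g_J(\gamma)\|\ge J/2$.

A series of the form (2.10) therefore produces a positive $C^s$ mapping which is order bounded on no neighbourhood of the origin. It has no convex majorant there, since convex mappings are order bounded above on cubes. $\square$

The thresholds in Theorems 2.5 and 3.2 grow with $n$ when $p<\infty$. In infinite dimensions the obstruction already occurs for polynomials of degree two.

**Theorem 3.3** *Let $X$ be any infinite dimensional Banach space, and let $Z$ be order complete and not $\infty$-convex. There is a continuous quadratic mapping $g:X\to Z$ with no continuous convex majorant on any neighbourhood of the origin. In particular $g$ is not DC near the origin and has no tight convex approximation there.*

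**Proof.** Fix an integer $M\ge2$. Since $Z$ is not $\infty$-convex, band projections give disjoint vectors $z_1,\dots,z_m\in S$ of norm at most $1$ with $\mu=\|\sum z_i\|\ge M$. In particular $m\geq 2$. If $\sum a_i^2\le1$, separating the coefficients at the level $\mu^{-1/2}$ shows that
$$\Big\|\sum a_iz_i\Big\|\le2\sqrt\mu.\tag{3.2}$$

Take real symmetric matrices $U_1,\dots,U_m$ on some $\mathbb R^D$ with $U_i^2=\mathrm{Id}$ and $U_iU_j=-U_jU_i$ for $i\neq j$. These are the usual Clifford generators, and they generate a finite group. Since $(\sum a_iU_i)^2=|a|^2\,\mathrm{Id}$, we have $\sum_i\langle U_i\eta,\eta\rangle^2\le|\eta|^4$.

Dvoretzky's theorem, applied to $X'$, gives a linear mapping $\pi:X\to\mathbb R^D$ with $\|\pi\|\le1$ such that every unit vector $\xi$ has a preimage $\widehat\xi$ of norm at most $3$. By (3.2), the quadratic mapping
$$g_M(x)=\frac1{2\sqrt\mu}\sum_i\langle U_i\pi x,\pi x\rangle z_i$$
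satisfies $\|g_M(x)\|\le\|x\|^2$.

Let $O$ be the orbit of a unit vector under the group. On the Banach space of continuous quadratic mappings $X\to Z$, define the continuous sublinear functional
$$W_M(g)=\bigg\|\bigvee_i\bigg(\frac1{\#O}\sum_{\xi\in O}g\Big(\frac{\widehat\xi+\widehat{U_i\xi}}2\Big)\bigg)^+\bigg\|.$$
Suppose that $\psi\ge g$ is convex and has norm at most $A$ on the ball of radius $3\rho$. Each $U_i$ permutes $O$. So every inner average, multiplied by $\rho^2$, is dominated by the same vector $(\#O)^{-1}\sum_{\xi}\psi(\rho\widehat\xi)$. Therefore $W_M(g)\le A/\rho^2$ for all $M$.

Now evaluate $W_M$ at $g_M$. The vector $\eta=(\xi+U_i\xi)/2$ is fixed by $U_i$. Anticommutation gives $\langle U_j\eta,\eta\rangle=0$ for $j\ne i$, while
$$\langle U_i\eta,\eta\rangle=\tfrac12\big(1+\langle U_i\xi,\xi\rangle\big).$$
Replacing $\xi$ by $U_j\xi$, $j\ne i$, changes the sign of $\langle U_i\xi,\xi\rangle$, so this term has average zero over $O$. The $i$-th inner average is thus $z_i/(4\sqrt\mu)$, and
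$$W_M(g_M)=\sqrt\mu/4\ge\sqrt M/4.$$

Apply the uniform boundedness principle to the seminorms $W_M(g)+W_M(-g)$. After a change of sign if necessary, we obtain $g$ with $\sup_MW_M(g)=\infty$. It has no locally bounded convex majorant near the origin. Nor is it DC there, for if $g=g_1-g_2$, then $g_1(x)+g_2(-x)-2g_2(0)$ would be such a majorant. $\square$

**Remark 3.4** Theorem 3.3 applies to $X=Z=L_2[0,1]$. When $S$ has an interior point $e$, by contrast, a multiple of $\|x\|^2e$ majorizes every continuous quadratic mapping. The negative parts of Theorems 3.2 and 3.3 bound the scope of the method which leads to (3.1). They do not exclude optimality conditions that avoid convex majorants.

## REFERENCES

[1] M. V. Dolgopolik. DC semidefinite programming and cone constrained DC optimization. arXiv:2102.01481, 2021.

[2] C. Fefferman, E. M. Stein. $H^p$ spaces of several variables. *Acta Math.* **129** (1972), 137–193.

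[3] P. Hartman. On functions representable as a difference of convex functions. *Pacific J. Math.* **9** (1959), 707–713.

[4] V. Jeyakumar, A. Zaffaroni. Asymptotic conditions for weak and proper optimality in infinite dimensional convex vector optimization. *Numer. Funct. Anal. Optim.* **17** (1996), 323–343.

[5] N. Kalton, S. V. Konyagin, L. Veselý. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity* **12** (2008), 221–240.

[6] J.-L. Krivine. Sous-espaces de dimension finie des espaces de Banach réticulés. *Ann. of Math.* **104** (1976), 1–29.

[7] J. Lindenstrauss, L. Tzafriri. Classical Banach Spaces II. Springer, 1979.

[8] T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

[9] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. arXiv:1910.01635, 2019.

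[10] A. R. Schep. Krivine's theorem and the indices of a Banach lattice. *Acta Appl. Math.* **27** (1992), 111–121.

[11] R. S. Strichartz. $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. *Duke Math. J.* **48** (1981), 699–727.

[12] L. Veselý, L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* **289** (1989), 1–52.

[13] L. Veselý, L. Zajíček. On connections between delta-convex mappings and convex operators. *Proc. Edinb. Math. Soc.* **49** (2006), 739–751.

[14] A. Zaffaroni. Codifferentiable mappings with applications to vector optimality. *Pliska Stud. Math. Bulgar.* **12** (1998), 255–266.

[15] A. Zygmund. Trigonometric Series, Vol. I. Cambridge University Press, 1959.
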